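# From Membership Inference Security to Differential Privacy with Plausible Deniability

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce **PD-Walk**, a privacy test that converts average-case security against membership inference into worst-case differential privacy. It wraps any pipeline that reads $k$ documents and whose answer probabilities can be evaluated. Given $N=O(\alpha k\log(2k)\log^2(1/\delta)/\varepsilon)$ documents, it releases one answer with $(\varepsilon,\delta)$-differential privacy, for every pipeline and every corpus. If a Bayes-optimal attacker rarely identifies any member of a random $k$-document context with confidence above $1-1/\alpha$, the released answer is close in total variation to the pipeline's own answer on such a context. Neither guarantee depends on answer length. If security holds against an attacker who knows the other members, a number of model calls nearly linear in $\alpha k$ suffices. If it holds only against an attacker who does not, exponentially many calls suffice, and black-box mechanisms need them. As consequences, $\delta\ll 1/k$ can be reduced to negligible $\delta$ with polylogarithmic sample overhead, and sample lower bounds for private statistical tasks yield membership inference attacks, up to logarithmic factors.

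## 1 Introduction

Privacy in retrieval-augmented generation (RAG) is assessed in two ways. One runs a membership inference attack on typical inputs and checks that it fails. The other proves differential privacy (DP) [12], which covers all inputs. DP limits every attack, but a failed attack does not establish DP. Private RAG systems therefore usually alter the decoding of each token [2, 11, 17], even when the model's own randomness already hides its sources.

Bao, Jin, Bindschaedler and Cai [3] proposed using that randomness directly. Their method, PD-RAG, samples an answer from one group of documents and releases it if several disjoint groups give it a similar probability. This demands that the answer say little about its context *as a whole*. An answer that takes a little information from each of $k$ documents can be safe for all of them, and yet be $e^{\Omega(k)}$ times less likely under any other group (Section 4.1).

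We ask whether a weaker condition is enough: *if a typical answer does not betray any single document, can it be released unchanged with worst-case DP?* We show that it can. **PD-Walk** holds the answer fixed and searches for other contexts that explain it, using a reversible random walk. It releases the answer when the walk keeps replacing all the documents of the context. The walk does not have to mix.

Our contributions, for $\varepsilon\le1$ and countable answer sets:

- We prove that PD-Walk is $(\varepsilon,\delta)$-DP for every pipeline (Theorem 1). Its distance from the non-private answer on a random context is at most a constant times the probability of a confident Bayes-optimal attack, plus a chosen slack (Theorem 2).
- We show that an $(O(1),\delta_0)$-DP algorithm on $k$ records can be made $(\varepsilon,\delta)$-DP on $\tilde O(k/\varepsilon)$ records, at total variation cost $16k\delta_0$ plus a slack (Corollary 1). The best general bound we know of is quadratic in $k$ [8].
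- We show that, for statistical tasks, resisting membership inference and achieving DP have the same sample complexity up to logarithmic factors (Corollary 2). Here $\varepsilon$ and the attacker's confidence are constants, and the success probability may drop by a constant.
- We prove that, for constant $\alpha$, the corpus size is optimal up to logarithmic factors. We also prove that the exponential cost under the weaker security assumption is unavoidable for black-box mechanisms (Section 4.3).

## 2 Background and Related Work

**Differential Privacy.** Two corpora are neighbors if one document is substituted for another.

**Definition 1** ([12])**.** *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors $D,D'$ and events $E$.*

We use basic composition: $R$ such mechanisms together are $(R\varepsilon,R\delta)$-DP.

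**Plausible Deniability.** Bindschaedler, Shokri and Gunter [5] introduced the design of generating from a seed and then testing for alternative seeds. We take this design, a ceiling on the pass probability, and retries from that line of work [3, 5]. There the candidate alternatives are fixed before the output is drawn. Ours are found with the help of the output.

**From Stability to Privacy.** An algorithm whose outputs on *independent* samples are statistically close can be made private by correlated sampling and voting [1, 8, 14, 16]. Related arguments give a polynomial equivalence between DP and other privacy measures [6]. This route cannot be tight, because closeness on independent samples can require quadratically more data than DP [8].

**Black-Box Wrappers.** Sample-and-aggregate [19] evaluates a function on disjoint groups. Later wrappers use overlapping subsets and trade the number of evaluations against the subset size [7, 18, 20]. They estimate numerical statistics, whereas we preserve the distribution of an arbitrary randomized output.

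**Membership Inference.** Tracing attacks prove lower bounds for DP [9, 13]. For a fixed algorithm, security against membership inference does not imply DP [15]. Voitovych et al. [22] show that, in regimes of stochastic convex optimization, learners that beat private ones are traceable. Our game uses the paired supersample of Steinke and Zakynthinou [21].

**Tests Without Mixing.** Besag and Clifford [4] and Chikina, Frieze and Pegden [10] obtain valid significance tests from reversible chains that need not mix. We borrow this use of reversibility. The additional difficulty is that our chain itself reads private data.

## 3 Plausible Deniability by Random Walks

### 3.1 Setup and Problem Statement

**Pipeline.** Fix a query. A pipeline maps $k$ documents to a distribution $P(\cdot\mid d_1,\dots,d_k)$ on a countable set $\Omega$. We can *generate* from this distribution, and *score* a given answer by computing its probability. For a language model, scoring takes one forward pass.

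**Corpus.** The corpus is $D=(d_1,\dots,d_N)$ with $N\ge2k$. It may be the top $N$ results of a retriever, provided that one substitution in the database changes at most one result, as in [3]. A *context* $S=(s_1,\dots,s_k)$ is a tuple of distinct indices. Write

$$w_y(S)=P(y\mid d_{s_1},\dots,d_{s_k}),\qquad \bar P_D(y)=\mathbb E_S\,w_y(S),$$

where $S$ is uniform. The goal is to sample privately from a distribution close to $\bar P_D$.

**Threat model.** Draw a uniform context $S$ and an answer $y$ from it. Independently of $y$, draw distinct uniform *decoys* $Z=(z_1,\dots,z_k)$ outside $S$. The attacker knows the pipeline, the corpus, $y$, and the unordered pair $\{s_i,z_i\}$ at each position. It tries to name the member of a pair.

For $J\subseteq[k]$, let $S^J$ replace $s_i$ by $z_i$ for all $i\in J$. The *doubt* $\pi_i$ is the posterior probability that the attacker places on the decoy $z_i$. We consider two attackers, indexed by the number $c$ of pairs they are unsure about.

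- The **informed** attacker ($c=1$) is told all other members when judging pair $i$. Its doubt is
$$\pi_i=\frac{w_y(S^{\{i\}})}{w_y(S)+w_y(S^{\{i\}})}.$$
- The **uninformed** attacker ($c=k$) is told nothing more. Its doubt is
$$\pi_i=\frac{\sum_{J\ni i}w_y(S^J)}{\sum_J w_y(S^J)}.$$

**Definition 2** (Exposure)**.** *For either attacker and $\alpha\ge2$, let*

$$\xi_\alpha=\Pr_{S,y,Z}\big[\min_i\pi_i<1/\alpha\big],\qquad \beta_\alpha=\Pr_{S,y}\big[\min_i\mathbb E_Z\,\pi_i<1/\alpha\big].$$

Thus $\xi_\alpha$ is the probability that some member is identified with confidence above $1-1/\alpha$. The quantity $\beta_\alpha$ averages over decoys first, so it tolerates many unsuitable decoys. If $\mathbb E_Z\pi_i<1/(2\alpha)$, then $\Pr_Z[\pi_i<1/\alpha]\ge1/2$ by Markov's inequality. Hence

$$\beta_{2\alpha}\le2\xi_\alpha.\tag{1}$$

### 3.2 Privacy Testing

Fix $y$ and $c\in\{1,k\}$. A **move** from $S$ picks a uniform set $I$ of $c$ positions and draws distinct uniform decoys outside $S$ for them. It then selects a context from the *menu* $\{S^J:J\subseteq I\}$ with probability proportional to $w_y$. This is a heat-bath update, and

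$$\Pr[\text{the move replaces position }i]=\tfrac ck\,\mathbb E_Z\,\pi_i.\tag{2}$$

A **block** consists of $b$ consecutive moves. It is **complete** if every position is replaced at least once during it.

Two examples motivate the test. First, checking swaps only at the seed is not enough. A secret held by two documents passes such a check when both are in the seed, but is never released if only one of them is in the corpus. We therefore inspect a block at a *random distance* from the seed, so that a seed and its replacements pass at similar rates. Second, one private document may be what allows a walk to move. We therefore require a *majority of many walks* to succeed.

### 3.3 The PD-Walk Algorithm

**Algorithm 1** PD-Walk

**Input:** corpus $D$; pipeline $P$; parameters $c,b,r,B,R$.

Repeat up to $R$ times:

1. Draw a uniform context $S$ and generate $y$ from it.
2. Run $r$ independent walks from $S$. Each walk draws its own $j$ uniformly from $[B]$, runs $j$ blocks, and *succeeds* if its last block is complete.
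3. Let $\tau$ be the number of successes. With probability $(\tau/r-1/2)_+$, **return** $y$.

If no attempt returns, output $\perp$ or a data-independent fallback.

The contexts, walks and counts are kept secret. An attempt uses one generation and at most $2^c\,rBb$ scoring calls.

### 3.4 Privacy Analysis

**Theorem 1** (Per-Attempt Privacy)**.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. Set $r=\lceil8\ln(1/\delta)\rceil$ and $B=8r$. Suppose that $bc\ge k$ and*

$$N\ge k+5B^2bc/\varepsilon.\tag{3}$$

*Then one attempt of Algorithm 1, with output in $\Omega\cup\{\perp\}$, is $(\varepsilon,\delta)$-DP for every pipeline.*

No assumption on exposure is needed. The proof is in Appendix B.

**Composition.** Applying Theorem 1 with $(\varepsilon/R,\delta/R)$ makes the whole algorithm $(\varepsilon,\delta)$-DP. The fallback is post-processing.

## 4 Utility and Consequences

Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$. Proofs are in Appendix C.

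### 4.1 Main Result: Privacy-Utility Tradeoff

**Theorem 2.** *Fix an attacker $c\in\{1,k\}$, a level $\alpha\ge2$ and a slack $\eta\in(0,1)$. Set*

$$b=\lceil(2\alpha k/c)\ln(4k/\eta)\rceil,\quad R=\lceil\log_2(2/\eta)\rceil,\quad r=\lceil8\ln(R/\delta)\rceil,\quad B=8r,$$

*and let $N\ge k+5RB^2bc/\varepsilon$. Then PD-Walk is $(\varepsilon,\delta)$-DP for every pipeline. On every corpus $D$,*

$$d_{\rm TV}\big(\text{PD-Walk}(D),\bar P_D\big)\le4\beta_\alpha+\eta,$$

*and the probability of falling back obeys the same bound.*

For fixed $\eta$, the required corpus size is

$$N=O\big(\alpha k\log(2k)\log^2(1/\delta)/\varepsilon\big).\tag{4}$$

For $c=1$ and fixed $\eta$, the algorithm uses $O(1)$ generations and $O(\alpha k\log(2k)\log^2(1/\delta))$ scoring calls. It does not need to know $\beta_\alpha$.

**Comparison with disjoint groups.** Let the documents be independent uniform strings in $\{0,1\}^k$. Let token $j$ of the answer copy bit $j$ of the $j$-th document with probability $3/4$, and flip it otherwise. One swap changes $w_y$ by a factor of at most 3. So $\beta_4=0$ for the informed attacker, and PD-Walk answers with probability at least $1-\eta$ from $\tilde O(k/\varepsilon)$ documents.

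For a disjoint group $S'$ chosen independently of $y$,

$$\mathbb E\sqrt{w_y(S')/w_y(S)}=\big((2+\sqrt3)/4\big)^k<0.94^k.$$

With $m$ groups and log-probability tolerance $\gamma$, the test of [3] finds even one alternative with probability at most $me^{\gamma/2}0.94^k$.

### 4.2 Consequences Beyond RAG

A common rule of thumb asks for $\delta\ll1/k$ on $k$ records. The next result shows that this is as good as a negligible $\delta$, at a polylogarithmic cost in data.

**Corollary 1** (Reducing $\delta$)**.** *Let $\mathcal A$ be $(\varepsilon_0,\delta_0)$-DP on $k$ records, with countable range, and fix $\eta\in(0,1)$. There is an $(\varepsilon,\delta)$-DP algorithm on $O(e^{\varepsilon_0}k\log(2k)\log^2(1/\delta)/\varepsilon)$ records whose output, on every input, is within total variation $16k\delta_0+\eta$ of $\mathcal A$ run on $k$ random distinct records. It makes polynomially many calls to generate from and score $\mathcal A$, for constant $\varepsilon_0$.*

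Subsampling alone would only multiply $\delta_0$ by $k/N$. The scale $1/k$ is the right one, since publishing a random record is $(0,1/k)$-DP.

A *statistical task* specifies a family of distributions $\mathcal P$ and a set of acceptable answers for each. Let $\xi_\alpha(\mathcal P)$ be the exposure when all members and decoys are drawn i.i.d. from $\mathcal P$.

**Corollary 2** (Privacy or Tracing)**.** *Suppose that $\mathcal A$ has countable range and solves a statistical task with probability at least $0.9$ from $k$ i.i.d. records. For every $\alpha\ge2$, at least one of the following holds.*

1. *An $(\varepsilon,\delta)$-DP algorithm solves the task with probability at least $0.7$, using the number of records in (4).*
2. *For some $\mathcal P$ in the family, the uninformed attacker on $\mathcal A$ accuses a record with probability above $1/50$. Given an accusation, the record is a member with probability above $1-1/\alpha$.*

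*Conversely, if $\mathcal A$ is $(\varepsilon_0,\delta_0)$-DP and $\alpha=1+2e^{\varepsilon_0}$, then $\xi_\alpha(\mathcal P)\le2k\delta_0$ for every $\mathcal P$.*

So a sample lower bound for DP, however it was proved, gives an attack on every accurate algorithm whose sample size is smaller by the overhead in (4). Neither the attack nor the private algorithm is claimed to be efficient here.

### 4.3 Optimality

Call a mechanism *faithful* for an attacker if its output is within total variation $1/4$ of $\bar P_D$ whenever $\xi_4\le1/100$. By (1), PD-Walk with $\alpha=8$ and $\eta=0.1$ is faithful. Both results below concern mechanisms that are $(\varepsilon,\delta)$-DP and faithful for every pipeline.

**Proposition 1** (Corpus Size)**.** *For $k\ge12$ and either attacker, such a mechanism needs $N\ge\frac{k}{13\varepsilon}\ln\frac{\varepsilon}{4\delta}$.*

**Proposition 2** (Calls)**.** *Let $k$ be sufficiently large and $\delta\le k/(4N)$. Suppose that the mechanism is faithful for the uninformed attacker, and accesses the pipeline only by generating and scoring on contexts of its corpus. Then it makes more than $2^{k/4}/2$ calls in the worst case.*

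## 5 Conclusion

If a pipeline's own randomness usually prevents confident membership inference, its answers can be released with worst-case DP and nearly the same distribution. For constant $\alpha$, the corpus must exceed the context by a factor of $1/\varepsilon$ times logarithms.

**Limitations and future work.** The constants are large, and we report no experiments. The reference answer uses $k$ random documents of the $N$ retrieved, rather than the top $k$. Exposure is defined by Bayes-optimal attackers, so the failure of a heuristic attack does not guarantee utility, although privacy holds regardless. We assume exact scores. A fixed batch of queries on one context counts as one answer, but live adaptive queries still require composition. For constant $\alpha$ and $\delta\le\varepsilon^2/16$, a factor $O(\log(2k)\log(1/\delta))$ separates (4) from Proposition 1.

## A Notation

| Symbol | Meaning |
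|---|---|
| $N,\ k$ | Corpus size and context size |
| $c,\ b$ | Decoys per move and moves per block |
| $B,\ r,\ R$ | Maximum blocks per walk, walks per attempt, and attempts |
| $h_D(y,S)$ | Success probability of one walk from $S$ |
| $\varphi(t)$ | $\mathbb E\,(\mathrm{Bin}(r,t)/r-1/2)_+$ |
| $\rho_D(y)$ | Probability that one attempt releases $y$ |

## B Privacy Analysis

### B.1 Setup and Reversibility

The $r$ walks are independent given $(y,S)$, so

$$\rho_D(y)=\mathbb E_S\big[w_y(S)\,\varphi(h_D(y,S))\big].\tag{5}$$

For fixed $y$, we consider only contexts with $w_y(S)>0$. A walk never leaves this set.

**Lemma 1.** *The transition kernel $M$ of a move satisfies $w_y(S)M(S,S')=w_y(S')M(S',S)$. The same holds for every power of $M$.*

*Proof.* A menu determines the set $I$ and the unordered pair at each position of $I$. From any context in the menu, exactly one choice of positions and decoys produces that menu. All such choices have the same probability $\kappa$. Hence

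$$w_y(S)M(S,S')=\kappa\sum_{\text{menus }U\ni S,S'}\frac{w_y(S)\,w_y(S')}{\sum_{S''\in U}w_y(S'')},$$

which is symmetric in $S$ and $S'$. Reversing paths gives the claim for powers. □

**Lemma 2.** *The function $\varphi$ is nondecreasing and convex on $[0,1]$, with $\varphi(0)=0$ and $t-1/2\le\varphi(t)\le1/2$. For $r,B$ as in Theorem 1, if $t,t'\in[0,1]$ and $t'\le t+\Delta$ with $0\le\Delta\le1/8$, then*

$$\varphi(t')\le e^{B\Delta}\varphi(t)+\delta/2.$$

*Proof.* The function $\varphi$ is the Bernstein polynomial of $(t-1/2)_+$. Its first two derivatives are nonnegative combinations of first and second differences of that function, so both are nonnegative. The bounds on $\varphi$ follow from its definition.

For the last claim, we may assume $t'>t$. If $t\ge1/8$, each binomial probability grows by a factor of at most $(t'/t)^r\le(1+8\Delta)^r\le e^{B\Delta}$. If $t<1/8$, then $t'\le1/4$. Hoeffding's inequality then gives

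$$\varphi(t')\le\tfrac12\Pr[\mathrm{Bin}(r,t')>r/2]\le\tfrac12e^{-r/8}\le\delta/2.\qquad\square$$

To prove Theorem 1, let $D$ and $D'$ differ at index $x$. From any context, a move draws $x$ as a decoy with probability at most $c/(N-k)$. The probability that this happens within $B$ blocks is therefore at most

$$q=\frac{Bbc}{N-k},\qquad\text{and (3) gives }Bq\le\varepsilon/5.$$

Since $B\ge48$, we also have $1/B+q\le1/8$.

### B.2 Passing Case

Fix $y$. Split (5) as $\rho_D=\rho_D^{\rm out}+\rho_D^{\rm in}$, according to whether $x\notin S$ or $x\in S$. Split $\bar P_D=\bar P_D^{\rm out}+\bar P_D^{\rm in}$ in the same way.

**Seeds without $x$.** Here $w_y(S)$ is the same under both corpora. The two walks can be coupled to agree until $x$ is drawn as a decoy. Thus $h_D(y,S)\le h_{D'}(y,S)+q$, and Lemma 2 gives

$$\rho_D^{\rm out}(y)\le e^{\varepsilon/5}\rho_{D'}^{\rm out}(y)+\tfrac\delta2\bar P_D^{\rm out}(y).\tag{6}$$

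**Seeds with $x$.** We work entirely under $D$, and abbreviate $w=w_y$ and $h=h_D(y,\cdot)$. The plan is to charge these seeds to the contexts that replace them.

Run an infinite walk from $S\ni x$. Let $S_j$ be its context after $j$ blocks, and let $\sigma$ be the index of its first complete block. For $S'\not\ni x$, define

$$G(S,S')=\Pr[\sigma\le B,\ S_\sigma=S'].$$

The rows of $G$ sum to at most one.

By definition, $Bh(S)$ is the expected number of complete blocks among the first $B$. This number is zero if $\sigma>B$. Otherwise it is at most one plus the number of complete blocks among $\sigma+1,\dots,\sigma+B$. The strong Markov property gives

$$h(S)\le1/B+\mathbb E\big[\mathbf 1\{\sigma\le B\}\,h(S_\sigma)\big].$$

The position that initially holds $x$ has been replaced by the end of block $\sigma$. So if $\sigma\le B$ and $x\in S_\sigma$, then $x$ was drawn as a decoy within $B$ blocks. This has probability at most $q$. Therefore

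$$h(S)\le\sum_{S'\not\ni x}G(S,S')h(S')+1/B+q.$$

Apply Lemma 2 with $\Delta=1/B+q$, for which $e^{B\Delta}\le e^{1.2}<4$. Then apply Jensen's inequality, placing the missing mass of $G(S,\cdot)$ at $0$, where $\varphi$ vanishes. We obtain

$$\varphi(h(S))\le4\sum_{S'\not\ni x}G(S,S')\,\varphi(h(S'))+\delta/2.\tag{7}$$

Next we bound the total charge to a fixed $S'\not\ni x$. Let $T=M^b$ be the kernel of one block. A union bound over $\sigma$ gives $G\le\sum_{j=1}^BT^j$ entrywise. By Lemma 1,

$$\sum_{S\ni x}w(S)G(S,S')\le\sum_{j=1}^B\sum_{S\ni x}w(S)T^j(S,S')=w(S')\sum_{j=1}^B\sum_{S\ni x}T^j(S',S)\le Bq\,w(S').\tag{8}$$

The last step holds because a walk from $S'$ can contain $x$ only after drawing it as a decoy.

Multiply (7) by $w(S)$, sum over $S\ni x$, and divide by the number of contexts. By (8),

$$\rho_D^{\rm in}(y)\le\tfrac{4\varepsilon}5\rho_D^{\rm out}(y)+\tfrac\delta2\bar P_D^{\rm in}(y).\tag{9}$$

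**Combining both cases.** Equations (6) and (9) give

$$\rho_D(y)\le\big(1+\tfrac{4\varepsilon}5\big)e^{\varepsilon/5}\rho_{D'}^{\rm out}(y)+\delta\bar P_D(y)\le e^\varepsilon\rho_{D'}(y)+\delta\bar P_D(y).\tag{10}$$

### B.3 Rejection Case

The attempts on $D$ and $D'$ can be coupled to agree unless $x$ is in the seed or is drawn by one of the $r$ walks. Since $bc\ge k$, this has probability at most $k/N+rq\le2rq\le\varepsilon/20$. Every attempt rejects with probability at least $1/2$. Hence

$$\Pr_D[\perp]\le(1+\varepsilon/10)\Pr_{D'}[\perp].$$

For any event, sum (10) over its answers, and add this inequality if it contains $\perp$. The additive terms total at most $\delta$. This proves Theorem 1. □

## C Utility, Consequences and Lower Bounds

### C.1 Proof of Theorem 2

Privacy follows from Theorem 1 and composition, since $bc\ge k$.

**One block.** Given $y$, the seed has law proportional to $w_y$, which is stationary by Lemma 1. So after any fixed number of moves, the answer and the current context have the same joint law as the answer and the seed. In particular, every block is incomplete with the same probability $\iota$.

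Call $(y,S)$ *good* if $\min_i\mathbb E_Z\pi_i\ge1/\alpha$. Each move starts from a good pair with probability $1-\beta_\alpha$. By Markov's inequality, at least $b/2$ moves of the first block start from good pairs, except with probability $2\beta_\alpha$.

Fix a position $i$ and let $\lambda=c/(\alpha k)$. Let $g_t$ count the moves, among the first $t$, that start from good pairs. By (2) and $(1-\lambda)e^\lambda\le1$, the process

$$e^{\lambda g_t}\,\mathbf 1\{i\text{ is not replaced in the first }t\text{ moves}\}$$

is a supermartingale starting at 1. The probability that $g_b\ge b/2$ and $i$ is not replaced is thus at most $e^{-\lambda b/2}\le\eta/(4k)$. A union bound over positions gives $\iota\le2\beta_\alpha+\eta/4$.

**One attempt.** Let $v=1-2\sum_y\rho_D(y)$. Lemma 2 gives $2\rho_D\le\bar P_D$ pointwise and

$$\sum_y\rho_D(y)=\mathbb E\,\varphi(h_D(y,S))\ge(1-\iota)-1/2.$$

Hence $0\le v\le2\iota\le4\beta_\alpha+\eta/2$.

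**All attempts.** By convexity in $v\in[0,1]$, the fallback probability is

$$f=\big((1+v)/2\big)^R\le v+2^{-R}\le4\beta_\alpha+\eta.$$

The released answers form a measure of mass $1-f$ that is a scalar multiple of $2\rho_D$. The measure $2\rho_D$ has mass $1-v$ and lies below $\bar P_D$. The smaller of these two measures lies below both the output law and $\bar P_D$. The total variation distance is therefore at most $\max\{f,v\}\le4\beta_\alpha+\eta$. □

### C.2 Proofs of the Corollaries

**Lemma 3.** *If the pipeline is $(\varepsilon_0,\delta_0)$-DP and $\alpha_0=1+2e^{\varepsilon_0}$, then $\xi_{\alpha_0}\le2k\delta_0$ for both attackers and every corpus.*

*Proof.* Fix $i$ and condition on everything the attacker knows except $y$. The two elements of pair $i$ are equally likely to be the member. Let $\mu$ and $\mu'$ be the laws of $y$ in the two cases. They are identically weighted mixtures of output laws on neighboring inputs, so they satisfy the DP inequality in both directions.

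When $\mu$ is the true law, $\pi_i<1/\alpha_0$ means that $y$ lies in $E=\{\mu>2e^{\varepsilon_0}\mu'\}$. We have $\mu(E)\le e^{\varepsilon_0}\mu'(E)+\delta_0\le\mu(E)/2+\delta_0$, so $\mu(E)\le2\delta_0$. The other case is symmetric. A union bound over $i$ finishes the proof. □

*Proof of Corollary 1.* Apply Theorem 2 with $c=1$ and $\alpha=2\alpha_0$. By (1) and Lemma 3, $4\beta_\alpha\le16k\delta_0$. □

*Proof of Corollary 2.* If $D\sim\mathcal P^N$, the documents at $2k$ distinct random indices are i.i.d. So the average of $\xi_\alpha$ over $D$ is $\xi_\alpha(\mathcal P)$. Likewise, the average of $\bar P_D$ is the law of $\mathcal A$ on $k$ i.i.d. records.

Suppose that $\xi_\alpha(\mathcal P)\le1/50$ for every $\mathcal P$ in the family. Apply Theorem 2 with $c=k$, level $2\alpha$ and $\eta=0.04$. By (1), the success probability is at least $0.9-8/50-0.04=0.7$.

Otherwise, take $\mathcal P$ with $\xi_\alpha(\mathcal P)>1/50$. The attacker accuses a record of largest posterior membership probability whenever that probability exceeds $1-1/\alpha$. It accuses with probability at least $\xi_\alpha(\mathcal P)$. Its conditional accuracy is an average of posteriors above $1-1/\alpha$.

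The converse follows by averaging Lemma 3 over $D$. □

### C.3 Proof of Proposition 1

This is a standard group-privacy argument. Let documents lie in $\{0,1,\dots,L\}$ with $L\ge1/\delta$, and let the pipeline output the largest document in its context. On the all-zero corpus, the mechanism outputs some $s\ne0$ with probability at most $\delta$. Replace $t=\lceil12N/k\rceil$ of the zeros by $s$.

The number of copies of $s$ in a random context is hypergeometric with mean at least 12. By the Chernoff bound, it is at least two except with probability $e^{-121/24}<1/100$. In that case, for each position $i$, some position $j\ne i$ holds $s$. Every $S^J$ with $i\in J$ and $j\notin J$ then gives the answer $s$. So $\pi_i\ge1/4$ for both attackers, and $\xi_4\le1/100$.

A faithful mechanism must output $s$ with probability at least $0.99-1/4>1/2$. Applying the DP inequality $t$ times gives

$$\tfrac12\le\delta e^{t\varepsilon}+\delta\sum_{j<t}e^{j\varepsilon}\le2\delta e^{t\varepsilon}/\varepsilon.$$

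The claim follows from $t\le13N/k$. □

### C.4 Proof of Proposition 2

Let $D$ have distinct documents and put $L=\lceil2^{k/2}\rceil$. We take $\Omega$ finite but arbitrarily large compared with $N^k$. Consider two random choices of a deterministic pipeline.

- For $f_0$, choose a uniform list of $L$ distinct answers. Give each tuple of documents an independent uniform answer from the list.
- For $f_1$, give each tuple an independent uniform answer from $\Omega$.

A call reveals at most the answer of the queried context, so assume that it reveals exactly this. Suppose that the mechanism makes at most $2^{k/4}/2$ calls.

Under $f_0$, each other context in the uninformed attacker's menu matches $y$ independently with probability $1/L$. For each $i$, both halves of the menu (those with $z_i$ and those with $s_i$) have $(1+o(1))2^{k-1}/L$ expected matches. Chernoff bounds and a union bound over $i$ give $\mathbb E\,\xi_4=o(1)$ as $k\to\infty$.

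By faithfulness, the output lies in the list with probability at least $3/4-o(1)$. An unseen list element can be guessed only with probability tending to zero as $|\Omega|$ grows. So the output is an answer returned by a call with probability at least $3/4-o(1)$.

Conditional on no collision among the answers of distinct queried contexts, the mechanism's views under $f_0$ and $f_1$ have the same law. In both cases a collision has probability at most $(2^{k/4}/2)^2/(2L)\le1/8$. Under $f_1$, the output is therefore the answer of a queried context with probability at least $1/2$.

Let $E_x$ be the set of $f_1$-answers of contexts of $D$ that contain index $x$. Each context has $k$ indices, so for some $x$ the output lies in $E_x$ with probability at least $k/(2N)$.

Form $D'$ by replacing $d_x$ with a new document. The run on $D'$ is independent of $E_x$, so its output lies in $E_x$ with probability at most $N^k/|\Omega|$. Averaging the DP inequality over $f_1$ gives

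$$\frac{k}{2N}\le\frac{e^\varepsilon N^k}{|\Omega|}+\delta.$$

For large $|\Omega|$, this contradicts $\delta\le k/(4N)$. □
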